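\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}
\title{Private Multiple Linear Computation: The Asymptotically Optimal Upload-Access Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private multiple linear computation (PMLC), a user obtains $P$ linear combinations of $M$ files from $N$ replicated servers, of which $T$ may collude and $S$ may fail to respond. Zhu, Li, Tang, and Deng gave a scheme in which each file is read by only $r$ servers and the upload cost is at best $rPM/(r-S-T)$. We determine the minimum upload cost for every $r$ in the limit $M/P\to\infty$, over all schemes, linear or not, that read fixed positions and download a vanishing fraction of the database size. If $P$ or the field size grows and the files are short relative to $M$, adaptive reading gives no gain at download cost of optimal order. The minimum is below the earlier cost whenever $T\geq1$ and $r<N$, by a factor that can be of order $N$. Under divisibility conditions on $P$ and $M$, it is attained with the same download cost and the same number of multiplications by stored symbols as in the earlier scheme.
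\end{abstract}

\section{Introduction}
A user who outsources a linear computation on a large database may have to hide its coefficients. Doing so costs communication in both directions, and it makes several servers process the same data. Private linear computation (PLC) studies how small these costs can be.

The PLC problem originates in \cite{sun,mirmohseni}. These papers, and the extensions to several combinations \cite{gholami} and to graph-based storage \cite{jia}, minimize the download cost. For private information retrieval, the download cost has also been traded against storage \cite{attia} and against the number of symbols that the servers read \cite{zhang}. Upload costs are studied in \cite{tian,chang,kakar}, without a limit on reading.

Zhu, Li, Tang, and Deng \cite{zhu} brought upload cost and server computation into the study of private multiple linear computation (PMLC) with $T$ colluding and $S$ unresponsive servers. They force each query polynomial to vanish at $R$ of the $N$ servers, so that each file is read by only $r=N-R$ of them. For $P$ combinations of $M$ files, their upload cost is at best
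\begin{equation}\label{old}
\frac{r}{r-S-T}\,PM .
\end{equation}
At $r=N$, this meets the ramp secret sharing bound $NPM/(N-S-T)$ \cite{blakley}. At the smallest value $r=S+T+1$, it equals $(S+T+1)PM$. We know of no better scheme and no stronger lower bound in the PMLC literature for $r<N$.

This paper closes the gap when $M/P\to\infty$ and the download is negligible compared with the database. We show that the factor in \eqref{old} can be lowered to an explicit hypergeometric average, and no further. The converse allows nonlinear queries, answers, and decoders. It is tight over every field when the positions read are fixed. For servers that choose what to read from the query and the data, it is tight under the further conditions in Corollary~\ref{cor}.

The scheme correlates the noise across files, so that each query lies in a small subspace of an exterior power. One ingredient is a transposed form of the staircase codes of \cite{huang,bitar}. Exterior powers have been used for regenerating codes in \cite{elyasi,duursma}. The converse telescopes Han's inequality \cite{han}, as in multilevel diversity coding \cite{roche}, and evaluates the sum by a finite-population form of Haldane's inverse sampling identity \cite{haldane}.

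\subsubsection*{Notation}
We write $[m:n)=\{m,\ldots,n-1\}$ and $A_{\mc J}=(A_n)_{n\in\mc J}$. For a matrix $\mb C$, the submatrix with columns in $\mc M$ is $\mb C_{\mc M}$. Unit vectors are $\mb e_0,\mb e_1,\ldots$, entropies are in base $q$, and $0^0=1$.

\section{Problem Formulation}
We use the model of \cite{zhu}, with $N\geq S+T+1$. Every server stores a uniformly random matrix $\mb W\in\F_q^{M\times L}$, whose rows are the files. The user holds a uniformly random $\mb C\in\F_q^{P\times M}$ and wants $\mb{CW}$. A scheme has three phases.
\begin{enumerate}
\item \emph{Query Phase:} Server $n$ is sent a discrete random query $Q_n$. The tuple $(\mb C,Q_{[0:N)})$ is independent of $\mb W$.
\item \emph{Answer Phase:} If it responds, server $n$ reads entries of $\mb W$ one at a time. Each position, the decision to stop, and the answer $\mb A_n$ are arbitrary functions of $Q_n$ and the values read so far. Let $\mc I_n$ be the set of positions that this procedure reads.
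\item \emph{Decoding Phase:} The user computes $\mb{CW}$ from any $N-S$ answers.
\end{enumerate}
A scheme has \emph{fixed access} if the sets $\mc I_n$ are constant, as in \cite{zhu}. General schemes are called \emph{adaptive}. Two constraints are imposed.
\begin{itemize}
\item \textbf{Correctness:} For every set $\mc S$ of $S$ servers,
\[H(\mb{CW}\mid \mb A_{[0:N)\setminus\mc S},Q_{[0:N)},\mb C)=0.\]
\item \textbf{Privacy:} For every set $\mc T$ of $T$ servers, $I(\mb C;Q_{\mc T})=0$.
\end{itemize}
Giving $\mb C$ to the decoder only strengthens the converse. Our decoder uses the answers alone.

The upload cost, download cost, and \emph{access load} are
\[
U=\sum_{n}H(Q_n),\quad D=\max_{|\mc S|=S}\sum_{n\notin\mc S}H(\mb A_n),\quad \frac{\sum_n\E|\mc I_n|}{ML}.
\]
The access load is the average number of servers that read a stored symbol. Multiplied by $ML$, it is a lower bound on their total expected work.

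\section{Main Results and Discussions}
For an integer $r$ with $S+T+1\leq r\leq N$, define
\begin{equation}\label{mu}
\mu(r)=\frac{N}{N-T}\sum_{j=0}^{T}\frac{\binom Tj\binom{N-T}{r-j}}{\binom Nr}\cdot\frac{r-j}{r-j-S}.
\end{equation}
Extend $\mu$ linearly between consecutive integers.

\begin{Theorem}\label{ach}
Let $r$ be an integer with $S+T+1\leq r\leq N$. Put $K=r-S-T$ and $P_0=\operatorname{lcm}(K,\ldots,K+T)$. If $q\geq N$, $P_0\mid P$, and $\binom Nr\mid M$, there is a linear PMLC scheme with fixed access whose costs are at most the following.
\begin{IEEEeqnarray*}{ll}
\text{Upload cost:}&\mu(r)PM,\\
\text{Download cost:}&(N-S)PL/K,\\
\text{Symbols read per server:}&rML/N,\\
\text{Multiplications by them per server:}\quad&rMPL/(NK).
\end{IEEEeqnarray*}
\end{Theorem}

\begin{Theorem}\label{conv}
Consider any PMLC scheme with access load at most $r$, where $r\leq N$ is real. Let $\epsilon=D/(ML)$ if it has fixed access, and otherwise let
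\[
\epsilon=\frac{D}{ML}+2\sqrt{\frac{D}{PM\log_2q}}+\frac1{P\log_2q}.
\]
Put $\kappa=3N^28^N$. Then $r\geq S+T+1-\kappa\epsilon$. If $r\geq S+T+1$, then
\[U\geq(\mu(r)-\kappa\epsilon)PM.\]
\end{Theorem}

\begin{Corollary}\label{cor}
Fix $N,S,T$ and a real $r\in[S+T+1,N]$. Let $M/P\to\infty$, with $P,L,q$ otherwise arbitrary.
\begin{enumerate}
\item Among schemes with fixed access, access load at most $r$, and $D=o(ML)$, the minimum upload cost is $(\mu(r)+o(1))PM$. It is attained with $D=O(PL)$.
\item If also $P\log q\to\infty$ and $L=o(M\log q)$, the minimum is the same among adaptive schemes with access load at most $r$ and $D=O(PL)$.
\end{enumerate}
\end{Corollary}

The last three costs in Theorem~\ref{ach} equal those of \cite[Theorem 1]{zhu} with $R=N-r$, $E=1$, and the same $K$. The upload costs compare as follows.
\begin{itemize}
\item Under the weights in \eqref{mu}, the mean of $r-j$ is $r(N-T)/N$. Since $r-j-S\geq K$, we get $\mu(r)\leq r/K$, with equality only if $T=0$ or $r=N$. Thus \eqref{old} is suboptimal whenever both privacy and forced zeros are present.
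\item If $S=0$, then $\mu(r)=N/(N-T)$ for all $r$. Reading less therefore costs upload only when some servers may be unresponsive.
\item For $(N,T,S,r)=(20,9,1,11)$, the factor in \eqref{old} is $11$, whereas $\mu(11)\approx2.20$ and $\mu(20)=2$.
\item Let $T/N\to\tau>0$ and $S/N\to\sigma$ with $\tau+\sigma<1$, and take $r=S+T+1$. The factor in \eqref{old} is of order $N$. By exponential concentration of the hypergeometric law, $\mu(r)$ tends to the constant $\frac{\tau+\sigma}{\tau(1-\tau-\sigma)}$.
\end{itemize}

\begin{Remark}
Some restrictions in the converse are necessary. A user who downloads the whole database uploads nothing, so $D$ must appear. An adaptive bound must also depend on $q$: for $P=K=1$ and $T\geq1$, skipping zero coefficients in the scheme of \cite{zhu} gives access load $(1-1/q)(S+T+1)$.
\end{Remark}

\begin{Remark}
We do not claim that the download cost or the query complexity is optimal. The scheme can be run separately on blocks of $P_0$ rows and $\binom Nr$ files. Generating and unpacking the queries then takes $O(PM)$ operations for fixed $N$, independently of $L$. However, the block sizes and the implied constant can be exponential in $N$, unlike those in \cite{zhu}.
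\end{Remark}

\begin{Remark}
The proofs also solve a secret sharing problem exactly. Give each $r$-set of servers an independent uniform secret of the same size, recoverable by any $r-S$ of its members, and hide all secrets jointly from any $T$ servers. The least ratio of total share size to total secret size is $\mu(r)$, by Section~\ref{scheme} and by Lemma~\ref{entropy} with $\delta=0$, applied given $Q_{\mc T}$ and averaged over $\mc T$. This recovery structure appears, with a different secrecy condition, in multisecret threshold schemes \cite{jackson}. For $T=0$, the ratio $r/(r-S)$ is familiar from codes with locality \cite{prakash}.
\end{Remark}

\section{An Upload-Optimal PMLC Scheme}\label{scheme}
This section proves Theorem~\ref{ach} and the achievability part of Corollary~\ref{cor}. Throughout, $\alpha_0,\ldots,\alpha_{N-1}$ are distinct field elements.

\subsection{Illustrative Example}
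Take $N=M=4$, $T=S=1$, $r=3$, and $P=2$. Server $n$ reads every file except file $n$. Its query is a pair of row vectors $\mb x_n,\mb y_n\in\F_q^4$ whose $n$-th entries are zero. We further require the entries of $\mb y_n$ to sum to zero, so a query takes $3+2=5$ symbols.

Let $\mb c_0,\mb c_1$ be the rows of $\mb C$. The user picks the queries uniformly subject to
\begin{align*}
\textstyle\sum_n\mb x_n&=\mb 0,&\textstyle\sum_n\alpha_n\mb x_n&=\mb c_0,\\
\textstyle\sum_n\mb y_n&=\mb 0,&\textstyle\sum_n(\alpha_n\mb y_n+\alpha_n^2\mb x_n)&=\mb c_1.
\end{align*}
Server $n$ returns $\mb x_n\mb W$ and $\mb y_n\mb W$. The left equations restore a missing answer, and the right equations give $\mb{CW}$.

Server $0$ learns nothing if every $\mb C$ has a solution with $\mb x_0=\mb y_0=\mb 0$. By linearity, it suffices to treat the case where both rows of $\mb C$ are multiples of one vector $\mb b$ of the basis $\mb e_0,\mb e_1-\mb e_0,\mb e_2-\mb e_0,\mb e_3-\mb e_0$.
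\begin{itemize}
\item For $\mb b=\mb e_0$, set all $\mb y_n=\mb 0$ and take $\mb x_1,\mb x_2,\mb x_3$ to be multiples of $\mb b$. This leaves a $3\times3$ Vandermonde system.
\item For $\mb b=\mb e_m-\mb e_0$, only the two servers $n\notin\{0,m\}$ can use $\mb b$, but they can use it in both $\mb x_n$ and $\mb y_n$. Solve a $2\times2$ system for the $\mb x_n$, and then one for the $\mb y_n$.
\end{itemize}
The other servers are symmetric. The upload is $20=\mu(3)PM$ symbols, against $24$ in \eqref{old}, and both schemes download $6L$ symbols.

\subsection{General Description of PMLC Scheme}
We first construct the decoding matrices. They allow a column to be encoded on fewer coordinates per server when more servers take part.

\begin{Lemma}\label{stair}
There are matrices $\mb G_0,\ldots,\mb G_{N-1}\in\F_q^{P\times P/K}$ with the following property. Let $K\leq k\leq K+T$, let $\mc D$ be a set of $S+k$ servers, and let $\mb d\in\F_q^P$. Then there are columns $\mb x_n\in\F_q^{P/K}$, $n\in\mc D$, supported on $[0:P/k)$, such that
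\[
\sum_{n\in\mc D}\alpha_n^s\mb x_n=\mb 0\quad\forall s\in[0:S),\qquad\sum_{n\in\mc D}\mb G_n\mb x_n=\mb d.
\]
\end{Lemma}
\begin{proof}
Each rectangle $\mc P_k=[0:P/k)\times[0:k)$ has $P$ cells. Label $\mc P_K$ bijectively by $[0:P)$. For $k=K,\ldots,K+T-1$ in turn, copy the labels of $\mc P_k\setminus\mc P_{k+1}$ bijectively to the new cells $\mc P_{k+1}\setminus\mc P_k$. Every $\mc P_k$ then contains each label once.

At step $k$, a label is copied from a row of index at least $P/(k+1)$ to a row of index less than $P/(k+1)$. Consequently, if $(i,t)\in\mc P_k$, all earlier cells with the same label have row index at least $P/k$, and all later ones have row index less than $i$.

Let entry $(p,i)$ of $\mb G_n$ be the sum of $\alpha_n^{S+t}$ over the cells $(i,t)$ in row $i$ with label $p$. Put $\sigma_{i,t}=\sum_{n\in\mc D}\alpha_n^{S+t}x_{n,i}$. Entry $p$ of $\sum_n\mb G_n\mb x_n$ is the sum of $\sigma_{i,t}$ over all cells with label $p$.

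Set $x_{n,i}=0$ for $i\geq P/k$, and treat $i=0,\ldots,P/k-1$ in order. By invertibility of the Vandermonde matrix of order $S+k$, the values $(x_{n,i})_{n\in\mc D}$ can satisfy the $S$ checks while giving $\sigma_{i,0},\ldots,\sigma_{i,k-1}$ any prescribed values. If $(i,t)\in\mc P_k$ has label $p$, every other cell with that label contributes zero or a value already fixed. Choose $\sigma_{i,t}$ to make the sum $d_p$.
\end{proof}

Assume $M=\binom Nr$. For larger $M$, apply the construction independently to groups of $\binom Nr$ files and concatenate the query matrices horizontally. Index the files by the $r$-subsets $\mc R\subseteq[0:N)$. Identify row vectors in $\F_q^M$ with the exterior power $\bigwedge^r\F_q^N$, so that coordinate $\mc R$ corresponds to $\bigwedge_{n\in\mc R}\mb e_n$, with factors in increasing order.

Let $\mc Z\subseteq\F_q^N$ be the Reed--Solomon code of dimension $T$ on the points $\alpha_n$. For $0\leq j\leq T$, let $\mc V_{n,j}$ be the span of all products
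\[
\mb e_n\wedge\mb z_1\wedge\cdots\wedge\mb z_j\wedge\mb v_1\wedge\cdots\wedge\mb v_{r-1-j}
\]
with $\mb z_i\in\mc Z$ and $\mb v_i\in\F_q^N$. Every vector in $\mc V_{n,j}$ is supported on the files $\mc R$ that contain $n$. For $i\in[0:P/K)$, let $j(i)$ be the least $j\geq0$ with $i<P/(r-S-j)$. Then $j(i)\leq T$, and for $0\leq j\leq T$,
\begin{equation}\label{level}
j(i)\leq j\iff i<P/(r-S-j).
\end{equation}

The query to server $n$ is a matrix $\mb X_n\in\F_q^{P/K\times M}$ whose row $i$ lies in $\mc V_{n,j(i)}$. Each row is sent as its coordinates in a public basis of that space. The user draws $(\mb X_n)_n$ uniformly among all such tuples that satisfy
\begin{equation}\label{system}
\sum_n\alpha_n^s\mb X_n=\mb 0\quad\forall s\in[0:S),\qquad\sum_n\mb G_n\mb X_n=\mb C.
\end{equation}
The privacy proof below shows that a solution exists.

Server $n$ returns $\mb A_n=\mb X_n\mb W$. The equations $\sum_n\alpha_n^s\mb A_n=\mb 0$ determine any $S$ missing answers. The user then outputs $\sum_n\mb G_n\mb A_n=\mb{CW}$.

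\subsection{Performance Analysis}
Fix a set $\mc T$ of $T$ servers. Let $(\mb b_n)_{n\in\mc T}$ be a basis of $\mc Z$, and put $\mb b_n=\mb e_n$ for $n\notin\mc T$. No nonzero word of $\mc Z$ vanishes on $\mc T$, so these vectors form a basis of $\F_q^N$. Hence the products $\mb b_{\mc R}=\bigwedge_{n\in\mc R}\mb b_n$ form a basis of $\F_q^M$. Expanding the generators of $\mc V_{n,j}$ shows that, for $n\notin\mc T$,
\begin{equation}\label{basis}
\mc V_{n,j}=\operatorname{span}\{\mb b_{\mc R}:n\in\mc R,\ |\mc R\cap\mc T|\geq j\}.
\end{equation}

\subsubsection*{Privacy}
Write $\mb C=\sum_{\mc R}\mb d_{\mc R}\mb b_{\mc R}$ with columns $\mb d_{\mc R}\in\F_q^P$. Apply Lemma~\ref{stair} to $\mb d_{\mc R}$ with $\mc D=\mc R\setminus\mc T$ and $k=r-S-|\mc R\cap\mc T|$, and call the resulting columns $\mb x_n^{\mc R}$. Define
\[
\mb X_n^*=\sum_{\mc R:\,n\in\mc R\setminus\mc T}\mb x_n^{\mc R}\,\mb b_{\mc R}.
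\]
By \eqref{level} and \eqref{basis}, row $i$ of $\mb X_n^*$ lies in $\mc V_{n,j(i)}$. The tuple $(\mb X_n^*)_n$ satisfies \eqref{system} and vanishes on $\mc T$. Adding it maps the solutions for $\mb 0$ bijectively to the solutions for $\mb C$, without changing the queries to $\mc T$. These queries therefore have the same distribution for every $\mb C$.

\subsubsection*{Upload Cost}
Every server lies outside some $T$-set, so \eqref{basis} shows that $\dim\mc V_{n,j}$ does not depend on $n$. All queries thus have the same length $u$. For $n\notin\mc T$, \eqref{level} and \eqref{basis} give
\[
u=\sum_i\dim\mc V_{n,j(i)}=\sum_{\mc R\ni n}\frac{P}{r-S-|\mc R\cap\mc T|}.
\]
Summing over $n\notin\mc T$ yields
\[
(N-T)u=P\sum_{\mc R}\frac{|\mc R\setminus\mc T|}{|\mc R\setminus\mc T|-S},
\]
that is, $Nu=\mu(r)PM$.

\subsubsection*{Download Cost and Server Computation}
Each answer has $PL/K$ symbols. Server $n$ reads the $rM/N$ files whose index contains $n$, and multiplies each of their symbols by $P/K$ coefficients. This proves Theorem~\ref{ach}.

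\subsubsection*{Arbitrary Parameters}
First let $r$ be an integer. Take the least $s\geq1$ with $q^s\geq N$, and put $E=sP_0$. Append zero files and zero coefficients until $E\binom Nr$ divides $M$. Split $\mb C$ into $E$ equal column blocks $\mb C_e$ and $\mb W$ into matching row blocks $\mb W_e$. Stack the $\mb C_e$ vertically and place the $\mb W_e$ side by side. The product of the two new matrices contains every $\mb C_e\mb W_e$, so it determines $\mb{CW}$.

Using a basis of $\F_{q^s}$ over $\F_q$, merge each group of $s$ coefficient rows into one row over $\F_{q^s}$. The products can be separated again because $\mb W$ has entries in $\F_q$. Theorem~\ref{ach} now applies over $\F_{q^s}$. It gives access load $r$ and
\[U\leq\mu(r)PM+O(P),\qquad D=O(PL),\]
with constants depending only on $N$.

For nonintegral $r$, use load $\lfloor r\rfloor$ on $\lceil(\lceil r\rceil-r)M\rceil$ files and load $\lceil r\rceil$ on the rest, with independent randomness. The access load is at most $r$, and the same bounds hold. Corollary~\ref{cor} now follows from Theorem~\ref{conv}, since $\epsilon\to0$ in both of its cases.

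\section{Proof of the Converse}
We first show that the queries must nearly reveal a file's coefficients to any set that contains all but $S$ of its readers. We then bound the entropy of such queries.

\subsection{Local Recovery of the Coefficients}
Let $\mc R_{m,\ell}=\{n:(m,\ell)\in\mc I_n\}$ be the set of readers of entry $(m,\ell)$. For $\mc J\subseteq[0:N)$, put
\[\mc M_\ell(\mc J)=\{m:|\mc R_{m,\ell}\setminus\mc J|\leq S\}.\]
Fix a set $\mc B$ of $B$ columns of $\mb W$, and let $\Pi=(\mc R_{m,\ell})_{m\in[0:M),\ell\in\mc B}$. Then $H(\Pi)\leq NMB/\log_2q$, and $H(\Pi)=0$ for fixed access.

\begin{Lemma}\label{local}
For every $\mc J\subseteq[0:N)$,
\[\sum_{\ell\in\mc B}H(\mb C_{\mc M_\ell(\mc J)}\mid Q_{\mc J},\mb W,\Pi)\leq2^NPD.\]
\end{Lemma}
\begin{proof}
Fix an $S$-set $\mc S$ and let $\mc O=[0:N)\setminus(\mc J\cup\mc S)$. Let $\Omega$ be the set of positions in the columns $\mc B$ that no server of $\mc O$ reads, and let $\Omega_\ell=\{m:(m,\ell)\in\Omega\}$. Let $\Gamma$ consist of $Q_{\mc J}$, $\Omega$, and all entries of $\mb W$ outside $\Omega$.

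With the queries fixed, changing entries inside $\Omega$ does not affect the execution of any server in $\mc O$. In particular, it changes neither $\Omega$ nor $\mb A_{\mc O}$. Hence, given $\Gamma=\gamma$, the entries in $\Omega$ are uniform and independent of $Z=(\mb C,Q_{[0:N)})$, and $\mb A_{\mc O}$ is a function of $Z$. Moreover, $\mb A_{\mc J\setminus\mc S}$ is a function of the entries in $\Omega$, and this function is the same for every $Z$.

Let $\mc Y_\ell$ be the span of the rows of all values of $\mb C_{\Omega_\ell}$ that are possible given $\gamma$. Apply correctness to each possible value of $Z$, and subtract the contribution of the known entries. It follows that $\mb A_{\mc J\setminus\mc S}$ determines $\sum_{m\in\Omega_\ell}y_mW_{m,\ell}$ for all $\mb y\in\mc Y_\ell$ and $\ell\in\mc B$. These linear forms have joint entropy $\sum_\ell\dim\mc Y_\ell$. Therefore
\begin{align*}
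\sum_{\ell\in\mc B}H(\mb C_{\Omega_\ell}\mid\Gamma=\gamma)&\leq P\sum_{\ell\in\mc B}\dim\mc Y_\ell\\
&\leq P\,H(\mb A_{\mc J\setminus\mc S}\mid\Gamma=\gamma).
\end{align*}
The average of the right side over $\gamma$ is at most $PD$. Finally, $\Gamma$ is a function of $(Q_{\mc J},\mb W,\Pi)$, and $\mc M_\ell(\mc J)$ is the union of the sets $\Omega_\ell$ over at most $2^N$ choices of $\mc S$. Subadditivity completes the proof.
\end{proof}

\subsection{An Entropy Inequality}
Let $\psi(d)=d/(d-S)$ for $d>S$, and $\psi(d)=0$ otherwise.

\begin{Lemma}\label{entropy}
Let $\mc N$ be a set of size $N'\geq1$, and let $\mb C\in\F_q^{P\times M}$ and $(Q_n)_{n\in\mc N}$ have any joint distribution. Given sets $\mc D_m\subseteq\mc N$ for $m\in[0:M)$, put $\mc M(\mc J)=\{m:|\mc D_m\setminus\mc J|\leq S\}$ and
\[
\delta=PM-H(\mb C)+\sum_{\mc J\subseteq\mc N}H(\mb C_{\mc M(\mc J)}\mid Q_{\mc J}).
\]
Then $P|\mc M(\emptyset)|\leq\delta$ and
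\[
\sum_{n\in\mc N}H(Q_n)\geq P\sum_m\psi(|\mc D_m|)-(N')^2\delta.
\]
\end{Lemma}
\begin{proof}
Since $H(\mb C_{\mc M})\geq H(\mb C)-P(M-|\mc M|)$, every $\mc M\subseteq\mc M(\mc J)$ satisfies
\begin{equation}\label{info}
P|\mc M|-\delta\leq I(\mb C_{\mc M};Q_{\mc J})\leq P|\mc M|.
\end{equation}
Taking $\mc J=\emptyset$ proves the first claim. Taking $\mc J=\mc N$ gives $H(Q_{\mc N})\geq PM-\delta$, which proves the second claim if $S=0$.

Assume $S\geq1$ and that the query entropies are finite. For $|\mc J|=j+1\geq2$, let
\[\mc M'(\mc J)=\{m:|\mc D_m\setminus\mc J|\leq S-1\},\qquad Y=\mb C_{\mc M'(\mc J)}.\]
Han's inequality \cite{han} states that
\[\sum_{n\in\mc J}H(Q_{\mc J\setminus\{n\}}\mid Y)\geq jH(Q_{\mc J}\mid Y).\]
As $\mc M'(\mc J)\subseteq\mc M(\mc J\setminus\{n\})$ for each $n\in\mc J$, \eqref{info} gives
\[
\frac{\sum_{n\in\mc J}H(Q_{\mc J\setminus\{n\}})}{j(j+1)}-\frac{H(Q_{\mc J})}{j+1}\geq\frac{P|\mc M'(\mc J)|}{j(j+1)}-\frac\delta j.
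\]

Order $\mc N$ uniformly at random, let $\mc J_j$ consist of its first $j$ elements, and let $h_j$ be the average of $H(Q_{\mc J})$ over all $j$-sets. For $\mc J=\mc J_{j+1}$, the left side has mean $h_j/j-h_{j+1}/(j+1)$. Sum over $j=1,\ldots,N'-1$ and use $h_{N'}\geq PM-\delta$ to obtain
\begin{equation}\label{tele}
h_1\geq P\sum_m\E\Bigg[\frac1{N'}+\sum_{j=1}^{N'-1}\frac{\mb 1\{m\in\mc M'(\mc J_{j+1})\}}{j(j+1)}\Bigg]-N'\delta.
\end{equation}

Terms with $|\mc D_m|\leq S$ are nonnegative. Otherwise put $d=|\mc D_m|$ and $k=d-S$, and let $\theta$ be the least $t$ with $|\mc J_t\cap\mc D_m|=k+1$. The indicator equals one exactly when $j\geq\theta-1$, so the bracket telescopes to $1/(\theta-1)$. Its mean is
\begin{align*}
\sum_t\frac{\binom{t-1}{k}\binom{N'-t}{d-k-1}}{(t-1)\binom{N'}d}
&=\frac{\sum_t\binom{t-2}{k-1}\binom{N'-t}{d-k-1}}{k\binom{N'}d}\\
&=\frac{\binom{N'-1}{d-1}}{k\binom{N'}d}=\frac{\psi(d)}{N'}.
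\end{align*}
The second equality counts the $(d-1)$-subsets of $\{1,\ldots,N'-1\}$ according to their $k$-th smallest element $t-1$. Multiplying \eqref{tele} by $N'$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{conv}}
We first check that $\mu$ is nonincreasing and convex. Draw servers without replacement, and let $Y_r$ count those outside a fixed $T$-set among the first $r$. For integers $r\geq S+T+1$, we have $Y_r>S$ and $\mu(r)=\frac N{N-T}\E\psi(Y_r)$. On integers above $S$, the function $\psi$ is nonincreasing and convex. Hence $\mu$ is nonincreasing. Let $\xi,\xi'$ indicate that the next two servers lie outside the $T$-set. By exchangeability, the second difference of $\E\psi(Y_r)$ is
\[
\E[\psi(Y_r+\xi+\xi')-\psi(Y_r+\xi)-\psi(Y_r+\xi')+\psi(Y_r)]\geq0.
\]
Thus $\mu$ is convex. Since $0\leq\mu\leq N$ and $\mu$ is linear between integers, it is also $N$-Lipschitz.

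For fixed access, take $B=L$. Otherwise take
\[B=\min\big\{L,\big\lceil\sqrt{DP\log_2(q)/M}\,\big\rceil\big\},\]
which is positive because correctness forces $D>0$. In this case $\frac D{BM}+\frac B{P\log_2q}\leq\epsilon$. In both cases, every $B$-set $\mc B$ satisfies
\begin{equation}\label{error}
H(\Pi)+4^NPD/B\leq4^NPM\epsilon.
\end{equation}

Independently of the scheme, choose a uniform $T$-set $\mc T$, an independent uniform $B$-set $\mc B$, and a uniform $\ell\in\mc B$. Apply Lemma~\ref{entropy} to the conditional distribution given $(Q_{\mc T},\mb W,\Pi)$, with $\mc N=[0:N)\setminus\mc T$ and $\mc D_m=\mc R_{m,\ell}\setminus\mc T$. Then $\mc M(\mc J)=\mc M_\ell(\mc J\cup\mc T)$.

By privacy, $\mb C$ is independent of $(Q_{\mc T},\mb W)$, so
\[PM-H(\mb C\mid Q_{\mc T},\mb W,\Pi)\leq H(\Pi).\]
Together with Lemma~\ref{local} and \eqref{error}, this yields $\E\delta\leq4^NPM\epsilon$.

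Let $\mc R$ be the set of readers of a uniformly random entry. It is independent of $\mc T$, and $\E|\mc R|\leq r$. The conditional entropies of the queries outside $\mc T$ have an expected sum of at most $(N-T)U/N$. Averaging the two conclusions of Lemma~\ref{entropy} therefore gives
\begin{gather}
\Pr[|\mc R\setminus\mc T|\leq S]\leq4^N\epsilon,\label{few}\\
\frac U{PM}\geq\frac N{N-T}\E\psi(|\mc R\setminus\mc T|)-N^34^N\epsilon.\label{avg}
\end{gather}

If $|\mc R|\leq S+T$, at least one of the at most $2^N$ choices of $\mc T$ has $|\mc R\setminus\mc T|\leq S$. By \eqref{few}, the probability $\eta=\Pr[|\mc R|\leq S+T]$ is at most $8^N\epsilon$. Put $X=\max\{|\mc R|,S+T+1\}$. Then
\[S+T+1\leq\E X\leq r+N\eta,\]
which proves the first assertion.

Now let $r\geq S+T+1$. Given $\mc R$ with $|\mc R|>S+T$, the size $|\mc R\cap\mc T|$ is hypergeometric, so the conditional mean of $\frac N{N-T}\psi(|\mc R\setminus\mc T|)$ is $\mu(|\mc R|)$. Jensen's inequality and the properties of $\mu$ give
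\begin{align*}
\frac N{N-T}\E\psi(|\mc R\setminus\mc T|)&\geq\E\mu(X)-N\eta\\
&\geq\mu(\E X)-N\eta\\
&\geq\mu(r)-(N^2+N)\eta.
\end{align*}
Substitute this in \eqref{avg}. Since $N^34^N+(N^2+N)8^N\leq\kappa$, we obtain $U\geq(\mu(r)-\kappa\epsilon)PM$.\hfill$\square$

\end{document}
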